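# Convex Hull Value Iteration with Envelopes of Optimal Size and No Compounding Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study value iteration for Markov decision processes with $k$ objectives, in which each state stores a pruned set of return vectors. The $\epsilon$-Upper Envelope Value Iteration of Foote and Chu loses a factor at every pruning, so its guarantee decays exponentially in the number of states. We show that this loss can be avoided at no asymptotic cost in size. For nonnegative rewards, we give a pruning rule that keeps $O(\epsilon^{-(k-1)/2})$ vectors and stays within a factor $1-\epsilon$ of exact value iteration, for every nonnegative linear utility and after any number of backups. Transitions may be stochastic. Neither bound depends on the number of states, the discount factor or the magnitudes of the rewards, and the size is optimal even for a single backup. After preprocessing, a backup takes $\tilde O(\epsilon^{-(k-1)/2})$ time per transition. We also show that one controller with $O(\epsilon^{-(k-1)/2})$ memory values is nearly optimal for all start states and all such utilities, and that this number is optimal.

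## 1 Introduction

An agent may have to plan before it knows how its user weighs several objectives. If utility is linear in the objectives, it is enough to keep at each state the return vectors that are best for some weighting. Barrett and Narayanan [2008] compute these sets by running value iteration on convex hulls. The hulls can be very large, so one would like to prune them as the iteration proceeds.

Foote and Chu [n.d.] analyze this idea for deterministic transitions. With $b$-bit coordinates they keep $O((b/\epsilon)^k)$ vectors and obtain the approximation ratio
$$(1+\epsilon)^{-|S|}\Big(1-\frac{\epsilon\gamma}{1+\epsilon-\gamma}\Big).$$
They explain in a footnote that they had hoped for a bound without the first factor. They also leave unanalyzed both stochastic transitions and the saving in size that convexity should bring.

We settle the three questions together. The ratio can be $1-\epsilon$, with stochastic transitions, using only as many vectors as are needed to approximate a sphere once.

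The idea is to give every weighting $w$ its own error allowance $\tau(w)\le\epsilon$, fixed before the problem is seen. Bellman backups respect any such allowance. We construct a highly irregular $\tau$ for which meeting the allowance at a few suitable weightings forces it to be met at all of them. Pruning then respects it too.

Our results concern linear utilities and policies that may use memory. They do not address the nonconvex Pareto set of stationary deterministic policies. The constants grow quickly with $k$, and we have not tested the method empirically.

## 2 Preliminaries

Throughout, $k\ge2$ is fixed and $0<\epsilon\le1/2$. Implied constants depend only on $k$, and $\tilde O$ also hides powers of $\log(2/\epsilon)$. Running times count operations on real numbers, including floors and extraction of binary exponents.

### 2.1 Multiobjective Markov Decision Processes

A finite multiobjective Markov decision process (MOMDP) is a tuple $(S,A,P,R,\gamma)$ with $\gamma\in[0,1)$ and expected rewards $R(s,a)\in\mathbb R^k$. Rewards are nonnegative except in Corollary 7.

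A *weight* is a nonzero vector $w\in\mathbb R^k_{\ge0}$. We write $V^*_w$ and $Q^*_w$ for the optimal values under the scalar reward $w\cdot R$, and $V^t_w$ and $Q^t_w$ for the optimal $t$-step values.

### 2.2 Envelopes

For a nonempty bounded set $K\subseteq\mathbb R^k$, let $f_K(w)=\sup_{p\in K}w\cdot p$. This function is convex and subadditive, and
$$f_{K\cup K'}=\max(f_K,f_{K'}),\qquad f_{K+K'}=f_K+f_{K'},\qquad f_{cK}=cf_K\quad(c\ge0).\tag{1}$$
Here $K+K'$ is the Minkowski sum. Exact hull iteration is built from these three operations. An *envelope* of $K$ is a finite subset $H$ used in its place.

## 3 Attempts to Control the Error by Standard Methods

One approach places a grid on objective space, following Papadimitriou and Yannakakis [2000]. Foote and Chu [n.d.] and Mandow et al. [2020] do this. Adding a reward moves vectors off the grid, so each backup incurs a new error.

A second approach uses the best one-time approximation. A convex body can be approximated with $O(\epsilon^{-(k-1)/2})$ points [Dudley, 1974; Bronshtein and Ivanov, 1975; Agarwal et al., 2004], and one Minkowski sum can be approximated in nearly that much time [Arya et al., 2018]. These errors also add. Through $t$ nested prunings, the resulting size bound is $O((t/\epsilon)^{(k-1)/2})$.

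A third approach fixes a grid of weights and keeps the best vector for each, as in point-based methods [Pineau et al., 2003]. By (1), nothing is ever lost at those weights. However, a vector can be the best by a margin of $\epsilon$ in a region of diameter only $O(\epsilon)$. The grid therefore needs order $\epsilon^{-(k-1)}$ weights, and every backup processes all of them.

There are also geometric summaries that avoid compounding under fewer operations. Hershberger and Suri [2008] and Zarrabi-Zadeh [2011] handle insertions of points. Agarwal et al. [2013] handle unions of sets that share a reference frame. These results do not cover repeated Minkowski sums. The planar method of Hershberger and Suri is the closest precursor of ours, since it charges error to the depth of a direction in a refinement hierarchy.

Finally, for one start state one can abandon value iteration and use multiobjective linear programming [Chatterjee et al., 2006; Etessami et al., 2008]. This has to be repeated for each start state, and the resulting sets need not be related by backups.

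The following standard example gives the target size.

**Proposition 1.** *Some two-state MOMDP requires $\Omega(\epsilon^{-(k-1)/2})$ policies if one of them is to achieve $(1-\epsilon)V_w^*(s)$ for each weight $w$.*

*Proof.* Let every action at $s$ lead to an absorbing state with zero reward. Give the actions nonnegative unit vectors as rewards, densely enough that $V_w^*(s)\ge1-\epsilon$ for every unit weight $w$. Every return vector $p$ has $|p|\le1$, so $w\cdot p\ge(1-\epsilon)^2$ implies $|p-w|\le2\sqrt\epsilon$. Covering the nonnegative part of the sphere by such balls takes $\Omega(\epsilon^{-(k-1)/2})$ of them. □

## 4 Envelope Iteration with a Fixed Tolerance

Let $\tau$ map weights to $[0,\epsilon]$, and let $K\subseteq\mathbb R^k_{\ge0}$ be nonempty and bounded. A vector $p\in K$ is *good for $w$* if
$$w\cdot p\ge(1-\tau(w))f_K(w).$$
An envelope $H\subseteq K$ *represents* $K$ if it contains a good vector for every weight. By (1), representation is preserved by unions, Minkowski sums and nonnegative scaling. Our main result adds pruning to this list.

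**Theorem 2.** *There are a tolerance $\tau$ and a rule $\mathrm{Prune}$, depending only on $k$ and $\epsilon$, such that for every nonempty finite $H\subseteq\mathbb R^k_{\ge0}$:*

1. *$\mathrm{Prune}(H)$ is a subset of $H$ of size $O(\epsilon^{-(k-1)/2})$.*
2. *Every set represented by $H$ is represented by $\mathrm{Prune}(H)$.*

An *oracle* for $K$ takes a weight and returns a good vector for it. The same $\tau$ admits a fast form of the rule.

**Theorem 3.** *After preprocessing in time polynomial in $1/\epsilon$, independent of $K$, any oracle for $K$ can be converted into a self-contained oracle for $K$. The conversion takes $\tilde O(\epsilon^{-(k-1)/2})$ time and oracle calls. The new oracle answers in $\tilde O(1)$ time, always with one of $O(\epsilon^{-(k-1)/2})$ stored vectors.*

Both constructions use one random table. With probability at least $9/10$ the table works for all inputs simultaneously, including inputs that depend on it. Everything else is deterministic.

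### 4.1 The Algorithm

**Levels.** We identify weights that are positive multiples of each other. Fix a support $I\subseteq\{1,\dots,k\}$ with $|I|=D+1\ge2$, and put $m=\epsilon^{-D/2}$. The weights with support $I$ form an open simplex $\Sigma$ in the hyperplane $\mathbb A=\{u\in\mathbb R^I:\sum_i u_i=1\}$. Choose $i_0\in I$ and map $\Sigma$ to the torus $(\mathbb R/\mathbb Z)^D$ by
$$w\mapsto\big(\log_{128}(w_i/w_{i_0})\big)_{i\ne i_0}.\tag{2}$$

Let $J=\lceil C\log(2/\epsilon)\rceil$ for a large constant $C$. For each integer $j$ with $|j|\le J$, draw an independent Poisson process of intensity $2^jm$ on the torus, and let $X_j\subseteq\Sigma$ be its preimage. These sets are almost surely disjoint. Put $X_{-J-1}=\emptyset$.

Weights in $X_j$ have *level* $j$. All other weights in $\Sigma$ have level $J+1$. The table consists of these processes for all supports.

**Tolerance.** Put
$$\beta=\frac{\epsilon}{4k},\qquad\eta=\frac{\beta}{128k},\qquad\alpha_j=\frac1{16k^2(1+|j|)^2}.$$
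Set $\tau(e_i)=0$ on the coordinate axes. For a weight of level $j$ and support size $D+1\ge2$, set
$$\tau(w)=\beta\Big(4D+\sum_{l<j}(1+|l|)^{-2}\Big).$$
The sum over all integers $l$ is less than $3$, so $\tau<\epsilon$. Removing a coordinate from the support lowers $\tau$ by at least $\beta$. Moving from level $j+1$ to level $j$ lowers it by exactly $4k\epsilon\alpha_j$.

**Neighborhoods.** Multiplying a coordinate of $w$ by a power of $128$ does not change its level. Given $K$, we may therefore rescale the objectives, and inversely the weights, so that $f_K(e_i)\in\{0\}\cup[1,128)$ for every $i$.

If $f_K(e_i)>0$ for all $i\in I$, then $1/k\le f_K<128$ on the closure of $\Sigma$. In that case we call $w\in\Sigma$ *central* if all its coordinates exceed $\eta$.

For $b\in\mathbb Z_{\ge0}^I$, define the box and its enlargement
$$Z_b=\{u\in\mathbb A:2^{-b_i-1}<u_i\le2^{-b_i}\ \forall i\},\qquad Z_b^+=\{u\in\mathbb A:2^{-b_i-2}\le u_i\le2^{-b_i+1}\ \forall i\}.$$
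We use only the nonempty boxes with $2^{-b_i}>\eta$ for all $i$. There are $\tilde O(1)$ of them, and they contain all central weights. For such a box, $\delta\ge\epsilon$ and $w\in Z_b^+$, let
$$F_\delta(u)=f_K(u)+\tfrac12\sum_i\max(1,\delta4^{b_i+2})\,u_i^2,$$
$$N_\delta(w)=\Big\{v:\ \sum_i v_i=0,\ \ F_\delta(w+v)+F_\delta(w-v)-2F_\delta(w)\le\delta\Big\}.$$
This is a symmetric convex body describing how far one can move from $w$ while $f_K$ remains nearly affine. We write $N=N_\epsilon$, and for a central weight we use the box containing it.

The quadratic term gives
$$|v|\le\sqrt\delta\quad\text{and}\quad|v_i|\le2^{-b_i-2}\qquad\text{for }v\in N_\delta(w).\tag{3}$$
Thus $w\pm v\ge0$. If $w\in Z_b$, then also $w+N_\delta(w)\subseteq Z_b^+$.

Since $\epsilon2^{b_i}=O(1)$, the function $F_\epsilon$ is $O(1)$-Lipschitz within distance $\epsilon$ of $Z_b^+$. Hence $N(w)$ contains a ball of radius $\Omega(\epsilon)$ about the origin.

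The algorithm does not know $K$, so it uses *estimates* $L(w)$ satisfying
$$c_0N(w)\subseteq L(w)\subseteq N(w).\tag{4}$$
Here $c_0=\min(257^{-2},1/(4c_1))$, where $c_1$ is a constant from Section 7 that does not depend on the table.

**Deputies.** A weight $w$ with support $I$, $|I|\ge2$, is assigned a *deputy* by the first applicable rule.

1. If $f_K(e_i)=0$ for some $i\in I$, set that coordinate of $w$ to zero.
2. If $w_i\le\eta$ for some $i\in I$, set that coordinate to zero.
3. If $w$ is central of level $j+1$, choose a point of $X_j\cap(w+\alpha_jL(w))$, if there is one.

A weight with no deputy is *retained*. In particular, the axes are retained. Each deputy has smaller support or lower level, so following deputies from $w$ reaches a retained weight $\phi(w)$ in $O(J)$ steps.

> **Algorithm 1** $\mathrm{Prune}(H)$
>
> 1. Rescale the objectives using the values $f_H(e_i)$.
> 2. Let $N^H(w)$ be the neighborhood defined from $f_H$, and put $L(w)=N^H(w)/257$.
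> 3. For each retained weight $y$, keep one $p\in H$ maximizing $y\cdot p$.

> **Algorithm 2** Envelope iteration
>
> 1. Set $\hat V_0(s)=\{0\}$ for every $s$.
> 2. For $t=1,2,\dots$ and all $s,a$, set
> $$\hat Q_t(s,a)=\mathrm{Prune}\Big(R(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\,\hat V_{t-1}(s')\Big),\qquad\hat V_t(s)=\mathrm{Prune}\Big(\bigcup_a\hat Q_t(s,a)\Big).$$

### 4.2 Complexity

Call a central weight $w$ of level $j+1$ *isolated* if $w+c_0\alpha_jN(w)$ misses $X_j$. By (4), every retained weight other than an axis is isolated.

**Proposition 4.** *With probability at least $9/10$, the table has size polynomial in $1/\epsilon$ and the following holds for every $K$: there are $O(\epsilon^{-(k-1)/2})$ isolated weights, and none has level $J+1$.*

The proof is in Section 6. From now on we fix such a table. Algorithm 1 then needs to examine only polynomially many weights.

The Minkowski sums in Algorithm 2 need not be formed. To find a good vector for a sum, add good vectors for its terms. For a union, take the best of the good vectors for its parts. We can therefore use Theorem 3 in place of $\mathrm{Prune}$. A sweep then costs $\tilde O(\epsilon^{-(k-1)/2})$ time per nonzero transition probability, with the same guarantees.

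### 4.3 Error Bounds

**Lemma 5.** *Assume (4). If $p\in K$ is good for the deputy of $w$, then it is good for $w$. Consequently, a vector good for $\phi(w)$ is good for $w$.*

*Proof.* Let $y$ be the deputy. Under rule 1, $f_K(y)=f_K(w)$. Under rule 2, subadditivity gives
$$f_K(y)\ge f_K(w)-128\eta\ge(1-\beta)f_K(w).$$
In both cases
$$w\cdot p\ge y\cdot p\ge(1-\tau(y))(1-\beta)f_K(w)\ge(1-\tau(w))f_K(w).$$

Under rule 3, write $y=w+\alpha v$ with $\alpha=\alpha_j$ and $v\in N(w)$. The function $g(u)=f_K(u)-u\cdot p$ is convex and nonnegative. Its second difference at $w$ along $v$ is at most $\epsilon$, so $g(w-v)\le2g(w)+\epsilon$. Since $(1+\alpha)w=y+\alpha(w-v)$, convexity gives
$$(1+\alpha)g(w)\le g(y)+\alpha\big(2g(w)+\epsilon\big).$$
By (3), $y\le(1+\alpha)w$ coordinatewise. Hence $g(y)\le\tau(y)(1+\alpha)f_K(w)$. Using $f_K(w)\ge1/k$, we obtain
$$\frac{g(w)}{f_K(w)}\le\frac{(1+\alpha)\tau(y)+\alpha k\epsilon}{1-\alpha}\le\tau(y)+4k\epsilon\alpha=\tau(w).\qquad\square$$

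*Proof of Theorem 2.* Suppose $H$ represents $K$. Since $\tau(e_i)=0$, the two sets give the same rescaling.

On the closed simplex we have $0\le f_K-f_H\le128\epsilon$, so their second differences differ by at most $256\epsilon$. A second difference is a convex function of $v$ that vanishes at $0$. It follows that $N^H(w)\subseteq257N(w)$ and $N(w)\subseteq257N^H(w)$, which proves (4).

The vector kept for a retained weight is good for that weight. By Lemma 5, $\mathrm{Prune}(H)$ represents $K$. The size bound is Proposition 4, applied with $K=H$. □

**Theorem 6.** *Every set stored by Algorithm 2 has $O(\epsilon^{-(k-1)/2})$ vectors. The vectors stored in sweep $t$ are returns of deterministic $t$-step policies, and for all $t,s,a,w$,*
$$(1-\epsilon)Q^t_w(s,a)\le\max_{p\in\hat Q_t(s,a)}w\cdot p\le Q_w^t(s,a).$$
*For $t\ge1+|S|+2(|S|+\ln(1/\epsilon))/(1-\gamma)$, the maximum is at least $(1-\epsilon)^2Q^*_w(s,a)$.*

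*Proof.* By (1), Theorem 2 and induction on $t$, each stored set represents the set obtained without pruning. That set consists of the returns of deterministic $t$-step policies. This proves the first statements.

For the last, assume $\gamma>0$, the other case being trivial, and let $n=|S|$. Fix a stationary policy optimal for $w$, with transition matrix $\Pi$. Let $U(x)$ be its scalar value from a given state under discount $x$.

Write $I-x\Pi=(1-x)I+x(I-\Pi)$. By the matrix forest theorem [Chebotarev and Agaev, 2002], its determinant and the entries of its adjugate are homogeneous polynomials in $(x,1-x)$ with nonnegative coefficients, of degrees $n$ and $n-1$. For $\gamma'=(1+\gamma)/2$, Cramer's rule therefore gives $U(\gamma')\le2^n(\gamma'/\gamma)^nU(\gamma)$.

The part of $U(\gamma)$ earned from time $T\ge n$ onward is thus at most
$$(\gamma/\gamma')^TU(\gamma')\le2^ne^{-(T-n)(1-\gamma)/2}\,U(\gamma).$$
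For $T=t-1$ this is at most $\epsilon U(\gamma)$. Hence $V_w^{t-1}\ge(1-\epsilon)V_w^*$, and one backup gives $Q_w^t\ge(1-\epsilon)Q_w^*$. □

The induction applies equally to any dynamic program built from the operations in (1). It also extends to signed rewards and weights, the original setting of Barrett and Narayanan.

**Corollary 7.** *For arbitrary real rewards, one can maintain envelopes $H$ of size $O(\epsilon^{-(k-1)/2})$ through any number of backups so that*
$$0\le f_K(w)-f_H(w)\le\epsilon\sum_i|w_i|\rho_i\qquad\text{for all }w\in\mathbb R^k.$$
*Here $K$ is the unpruned set, and $\rho_i$ is the difference between its largest and smallest $i$th coordinates.*

*Proof.* For each of the $2^k$ sign patterns, reflect the coordinates accordingly and move the lower corner of the bounding box of $K$ to the origin. Maintain that $H$ represents $K$ in each of these frames. This implies the stated bound. Since $\tau(e_i)=0$, it also implies that $H$ and $K$ have the same bounding box, so the frames are known.

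Corners add under sums and scale under scaling. Under a union, the change of frame translates each part by a nonnegative vector. All these operations preserve representation. To prune, apply Theorem 2 in each frame and take the union of the results. □

## 5 One Controller for All Utilities

Envelopes approximated separately at each state need not fit together: a vector kept at one state may rely on a vector discarded at the next. The fixed tolerance removes this difficulty, even over an infinite horizon.

A *controller* chooses its action from the current state and a memory value. It updates the memory from these and the next state. Both rules are deterministic and independent of time.

**Theorem 8.** *Every MOMDP with nonnegative rewards has a controller with $O(\epsilon^{-(k-1)/2})$ memory values such that, for every state $s$ and weight $w$, some initial memory value achieves at least $(1-\epsilon)V^*_w(s)$. This order of memory is necessary.*

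*Proof.* Let $K_s$ be the set of return vectors of all policies from $s$, so that $f_{K_s}(w)=V^*_w(s)$. Using $L=N$, let $W_s$ be its retained weights and $\phi_s$ its map to them.

At state $s$, the memory is the index of a weight $y\in W_s$. The controller takes an action $a$ optimal for $y$. On reaching $s'$, it replaces $y$ by $\phi_{s'}(y)$. Proposition 4 bounds the memory.

Let $p^t_{s,y}\in K_s$ be the return from following the controller for $t$ steps and then playing optimally for the weight in memory. We claim that $p^t_{s,y}$ is good for $y$. This is clear for $t=0$. For $t>0$, induction and Lemma 5 show that $p^{t-1}_{s',\phi_{s'}(y)}$ is good for $y$ in $K_{s'}$. Therefore
$$y\cdot p^t_{s,y}\ge y\cdot R(s,a)+\gamma(1-\tau(y))\sum_{s'}P(s'\mid s,a)V_y^*(s')\ge(1-\tau(y))V^*_y(s).$$
Letting $t\to\infty$ shows that the controller's own return is good for $y$. By Lemma 5, starting with $y=\phi_s(w)$ gives a return good for $w$. Necessity is Proposition 1. □

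## 6 Appendix: Proof of the Size Bound

### 6.1 Few Neighborhoods Are Small

The sets $N_\delta(w)$ are a version of Macbeath regions for convex functions. Part (b) below is the counterpart of the volume-sensitive packing bound of Arya et al. [2022], and shares its use of polarity. We give a direct proof.

**Lemma 9.** *Fix a box. All centers below lie in $Z_b^+$.*

*(a) If $u\in w+N_\delta(w)/8$, then $N_\delta(w)/2\subseteq N_\delta(u)\subseteq2N_\delta(w)$.*

*(b) Suppose $w_l\notin w_i+N(w_i)/8$ whenever $i<l$. Then the sets $w_i+N(w_i)/40$ are disjoint. For every $\nu>0$, only $O(\nu\epsilon^{-D})$ of the bodies $N(w_i)$ have volume at most $\nu$.*

*Proof.* Let $g\ge0$ be $F_\delta$ minus a supporting affine function at $w$. It defines the same neighborhoods as $F_\delta$.

(a) Let $u=w+z/4$ with $z\in N_\delta(w)$, and let $v\in N_\delta(w)$. By convexity,
$$g(u+v/2)+g(u-v/2)\le\tfrac12g(w+z)+\tfrac12\big(g(w+v)+g(w-v)\big)\le\delta.$$
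So $N_\delta(w)/2\subseteq N_\delta(u)$ whenever $u\in w+N_\delta(w)/4$. Under the hypothesis of (a), this gives $w\in u+N_\delta(u)/4$, and we may exchange $u$ and $w$.

(b) If $w+N(w)/40$ meets $u+N(u)/40$, comparing both bodies with the neighborhood of a common point as in (a) gives $N(u)\subseteq4N(w)$. The argument for (a) uses only convexity, so that point need not lie in $Z_b^+$. Then $u\in w+N(w)/8$, which proves disjointness.

For the count, put $F=F_\epsilon$ and consider the approximate slopes at $w$:
$$G_w=\{x:F(u)\ge F(w)+x\cdot(u-w)-\epsilon\ \text{ for all }u\in\mathbb A\}.$$
Here $x$ ranges over the $D$-dimensional space parallel to $\mathbb A$. The Lipschitz bound puts every $G_w$ in a fixed ball of radius $O(1)$.

The support function of $G_w$ is $\inf_{t>0}(F(w+tv)-F(w)+\epsilon)/t$ [Rockafellar, 1970, §23]. For $v$ on the boundary of $N(w)$, we have $g(w+v)+g(w-v)=\epsilon$. Treating $t\le1$ and $t\ge1$ separately gives
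$$(g(w\pm tv)+\epsilon)/t\ge g(w\pm v).$$
Thus the support function of $G_w-G_w$ is at least $\epsilon$ at every such $v$. In other words, $G_w-G_w\supseteq\epsilon N(w)^\circ$, where $^\circ$ denotes the polar body.

The centroid $x_w$ of $G_w$ satisfies $G_w-G_w\subseteq(D+1)(G_w-x_w)$. Put
$$\kappa=\frac1{2(D+1)},\qquad Y_w=x_w+\kappa\epsilon N(w)^\circ.$$
By John's theorem, $\operatorname{vol}Y_w=\Omega(\epsilon^D/\operatorname{vol}N(w))$. It therefore suffices to show that each $x$ lies in $O(1)$ of the sets $Y_{w_i}$.

Write $\psi(u)=F(u)-x\cdot u$. If $x\in Y_w$, then $x+\kappa\epsilon N(w)^\circ\subseteq G_w$, so
$$\psi(u)\ge\psi(w)+\kappa\epsilon\|u-w\|_w-\epsilon\qquad\text{for all }u,\tag{5}$$
where $\|\cdot\|_w$ has unit ball $N(w)$. Suppose also that $x\in Y_u$, and let $z\in N(u)$. Applying (5) twice with center $u$ gives
$$\psi(u+z)\le2\psi(u)-\psi(u-z)+\epsilon\le\psi(u)+2\epsilon\le\psi(w)+3\epsilon.$$
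Now (5) with center $w$ shows that $u+N(u)\subseteq w+(4/\kappa)N(w)$.

Among the $w_i$ with $x\in Y_{w_i}$, choose $w$ with the smallest $\operatorname{vol}N(w)$. Their disjoint sets $w_i+N(w_i)/40$ all lie in $w+(4/\kappa)N(w)$. So there are at most $(160/\kappa)^D$ of them. □

Repeatedly choosing an uncovered point gives two consequences.

- A subset of $Z_b^+$ on which $\operatorname{vol}N\le\nu$ is covered by $O(\nu\epsilon^{-D})$ sets $w+N(w)/8$ centered in that subset.
- All of $Z_b^+$ is covered by $O(m)$ sets $w+N(w)/8$. Use the count in (b) for volumes up to $1/m$, and disjointness for larger volumes.

### 6.2 Proof of Proposition 4

There are $O(1)$ supports, so it suffices to treat one, with an arbitrarily small constant probability of failure. For a box $b$ and a level $j$, put
$$r=\sum_ib_i,\qquad q=1+r+|j|,\qquad\mu=2^{j+r}m.$$
On $Z_b^+$, each ratio $w_i/w_{i_0}$ varies by a factor of at most $64$, so (2) is injective. Its Jacobian is a constant times $1/\prod_iw_i$. Hence, for $|j|\le J$, the set $X_j\cap Z_b^+$ is a Poisson process of intensity $\Theta(\mu)$, with at most $2^jm$ points in expectation.

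We count the isolated weights of level $j+1$ in $Z_b$.

**Low levels: $j\le-r/2$.** Count all points of $X_{j+1}\cap Z_b$. Summed over these levels and all boxes, their expected number is $O(m\sum_b2^{-r/2})=O(m)$. For large $C$ this case includes $j=-J-1$.

**The last level: $j=J$.** Tile $\mathbb A$ by cubes of side $\ell=c\alpha_J\epsilon$. For a small constant $c$, the cube containing a central weight $w$ lies in $w+c_0\alpha_JN(w)\subseteq Z_b^+$, whatever $K$ is.

There are $O(\ell^{-D})$ cubes lying in some $Z_b^+$. Each misses $X_J$ with probability $\exp(-\Omega(2^J\ell^D))$. For large $C$, with high probability none does. Then no weight of level $J+1$ is isolated.

**The remaining levels: $-r/2<j<J$.** Tile $\mathbb A$ by cubes $B$ of side $\sqrt\epsilon$. Only $O(m)$ of them meet $Z_b$. Let $B^+$ be the intersection of $Z_b^+$ with the concentric cube of three times the side. By (3), $w+N(w)\subseteq B^+$ for $w\in B\cap Z_b$. The expected number of points of $X_j$ or $X_{j+1}$ in $B^+$ is $O(2^q)$.

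For constants $A_1,A_2\ge1$, put
$$\nu=\frac{A_1q}{\mu(c_0\alpha_j)^D}=O(q^{2D+1}/\mu).$$
Call $B$ *regular* for $(b,j)$ if both of the following hold:

- (i) Every convex subset of $B^+$ of volume at least $A_1q/\mu$ meets $X_j$.
- (ii) Every convex subset of $B^+$ of volume at most $\nu$ contains at most $A_2\mu\nu$ points of $X_{j+1}$.

These conditions do not involve $K$. We show that suitable constants make their failure probability $O(2^{-4q})$.

For (i), we use the net theorem [Haussler and Welzl, 1987; Blumer et al., 1989]. For a family of bounded VC dimension and $\rho n\ge8$, it says that $n$ independent samples miss some member of probability at least $\rho$ with probability at most $(2n)^{O(1)}2^{-\rho n/2}$.

Let $\bar n=\mathbb E|X_j\cap B^+|$. By John's theorem, each set in (i) contains an ellipsoid carrying a fraction $\Omega(A_1q/\bar n)$ of the intensity. If there is such a set, then $\bar n=\Omega(A_1q)$, and the number of points lies in $[\bar n/2,2\bar n]$ except with probability $2e^{-\bar n/8}$. Condition on this number and apply the net theorem to ellipsoids. The failure probability is $2^{O(q)-\Omega(A_1q)}$, which suffices for large $A_1$.

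For (ii), suppose a convex set of volume at most $\nu$ contains more than $A_2\mu\nu$ points. Take a simplex of maximum volume spanned by them. Its homothet of ratio $-D$ about its centroid contains them all and has volume at most $D^D\nu$. Apply the union bound over $(D+1)$-tuples of the Poisson process, that is, Mecke's formula. The probability is at most
$$O(2^q)^{D+1}\,\Pr\big[\mathrm{Poisson}(O(\mu\nu))>A_2\mu\nu-D-1\big].$$
Since $\mu\nu\ge q$, a large $A_2$ suffices.

In irregular cubes, count all points of $X_{j+1}\cap Z_b$. By Cauchy–Schwarz, each cube contributes $O(2^q2^{-2q})$ in expectation. The expected total is $O(m\sum_{b,j}2^{-q})=O(m)$.

Now take any $K$. By (i), each isolated weight in a regular cube has $\operatorname{vol}N(w)\le\nu$. By Section 6.1, these weights are covered by $O(\nu\epsilon^{-D})$ sets $w+N(w)/8$ centered among them. Condition (ii) applies to each set. The number of these weights is therefore
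$$O(\mu\nu^2\epsilon^{-D})=O\big(q^{4D+2}\,2^{-j-r}\,m\big).$$
Since $j>-r/2$, we have $j+r\ge(q-1)/3$. The sum over all $b$ and $j$ is $O(m)$.

The only counts bounded in expectation were those for low levels and irregular cubes, and neither depends on $K$. The expected size of the table is $O(2^Jm)$. Markov's inequality, applied to these three quantities, completes the proof. □

## 7 Appendix: Proof of Theorem 3

We need estimates $L(w)$ that can be found quickly once the input oracle has been discarded. We store them in a hierarchy of ellipsoids, in the manner of Arya et al. [2017].

Query the axes to obtain the rescaling, and treat each support and box separately. Use the scales $\delta=2^t\epsilon$, from the one in $[512,1024)$ down to $\epsilon$. The definition gives
$$N_\delta(u)\subseteq N_{2\delta}(u)\subseteq2N_\delta(u).\tag{6}$$

**Fitting an ellipsoid.** Two symmetric bodies are *within a factor* $c$ if each lies in $c$ times the other. Consider centered ellipsoids with semiaxes in $[\epsilon/C',C']$, for a large constant $C'$. Fix a family of them such that each is within a factor $3$ of a member and no two members are within a factor $2$. Greedy selection from a fine grid of matrices produces one in polynomial time. Only $O(1)$ members lie within any fixed factor of a given body.

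Suppose we know an ellipsoid within a constant factor of $N_\delta(u)$. Test the $O(1)$ members within a sufficiently large constant factor of it. Accept a member if each of its principal semiaxes $v$ satisfies $|v_i|\le2^{-b_i-2}$ and has second difference at most $257\delta$, with $f_K$ evaluated by the input oracle.

The oracle changes second differences by at most $256\epsilon$. Hence every tested member inside $N_\delta(u)$ is accepted, and every accepted member lies in $513\sqrt D\,N_\delta(u)$. By John's theorem, the accepted member of largest volume has volume $\Omega(\operatorname{vol}N_\delta(u))$, so it also contains a constant multiple of $N_\delta(u)$. Shrinking it by $513\sqrt D$ gives an ellipsoid $E$ with
$$E\subseteq N_\delta(u)\subseteq c_1E.\tag{7}$$
The constant $c_1\ge2$ depends only on $k$, and not on the accuracy of the starting ellipsoid. The fit uses $O(1)$ oracle calls.

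**The hierarchy.** A *node* is a triple $(\delta,u,E)$ satisfying (7), with $u\in Z_b^+$. Its *region* is $u+E/16$. Let $\Lambda_E$ be the lattice through a fixed point of $\mathbb A$ generated by the semiaxes of $E$ divided by $32c_1\sqrt D$. Rounding to $\Lambda_E$ moves a point by a vector in $E/(64c_1)$.

Let $E_0=\{v:\sum_iv_i=0,\ \sum_i4^{b_i+2}v_i^2\le1\}$. At the top scale, $E_0/2\subseteq N_\delta(u)\subseteq E_0$ throughout $Z_b^+$. The roots use $E=E_0/2$ and the $O(1)$ centers in $\Lambda_E\cap Z_b^+$. Their regions cover $Z_b$.

A node $(\delta,u,E)$ with $\delta>\epsilon$ has one child $(\delta/2,u',E')$ for each of the $O(1)$ points $u'\in\Lambda_E\cap(u+E/8)\cap Z_b^+$. By Lemma 9(a) and (6), $E$ is within a constant factor of $N_{\delta/2}(u')$. So $E'$ can be fitted as above, and $E'\supseteq E/(4c_1)$. Identical nodes are merged.

If $w\in Z_b$ lies in the parent's region, rounding it to $\Lambda_E$ gives such a point $u'$, and $w\in u'+E'/16$. Thus $w$ descends to a leaf containing it in $\tilde O(1)$ time.

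To count the nodes at one scale, cover $Z_b^+$ by $O(m)$ sets $w+N_\delta(w)/8$, using Section 6.1 and (6). For a node centered in one of these sets, both its ellipsoid and its parent's are within a constant factor of $N_\delta(w)$. This leaves $O(1)$ choices of ellipsoids and then $O(1)$ lattice points. There are therefore $O(m)$ nodes per scale. The same argument shows that each weight lies in $O(1)$ leaf regions.

**The stored vectors.** If $w$ descends to the leaf $(\epsilon,u,E)$, put $L(w)=E/2$. Lemma 9(a) and (7) give (4).

There are only polynomially many possible leaves and sampled central weights, and these possibilities do not depend on $K$. During preprocessing we can therefore tabulate:

- the nearby family members needed for each fit;
- for each possible leaf and each sampled central weight of $Z_b$ in its region, a deputy with respect to $E/2$, if one exists;
- for each possible leaf, the list of those weights that have none;
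- a point of $X_J$ in each small cube used for the last level in Section 6.2.

The last item supplies deputies for weights of level $J+1$.

Given the input oracle, build the hierarchies and read the lists of their leaves. Every listed weight is isolated and appears $O(1)$ times. By Proposition 4, the lists have total length $O(\epsilon^{-(k-1)/2})$. Call the input oracle on these weights and on the axes, and store its answers. The whole construction takes $\tilde O(\epsilon^{-(k-1)/2})$ time and calls.

To answer a query $w$, follow deputies to $\phi(w)$ and return its stored vector. Each of the $O(J)$ steps takes at most one descent and a few binary searches in the tables. The answer is good for $w$ by Lemma 5. □

## References

P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi. Mergeable summaries. *ACM Transactions on Database Systems*, 38(4), 2013.

P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan. Approximating extent measures of points. *Journal of the ACM*, 51(4), 2004.

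R. Arya, S. Arya, G. D. da Fonseca, and D. M. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. *ACM Transactions on Algorithms*, 18(4), 2022.

S. Arya, G. D. da Fonseca, and D. M. Mount. Optimal approximate polytope membership. In *SODA*, 2017.

S. Arya, G. D. da Fonseca, and D. M. Mount. Approximate convex intersection detection with applications to width and Minkowski sums. In *ESA*, 2018.

L. Barrett and S. Narayanan. Learning all optimal policies with multiple criteria. In *ICML*, 2008.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4), 1989.

E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16, 1975.

K. Chatterjee, R. Majumdar, and T. A. Henzinger. Markov decision processes with multiple objectives. In *STACS*, 2006.

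P. Chebotarev and R. Agaev. Forest matrices around the Laplacian matrix. *Linear Algebra and its Applications*, 356, 2002.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10, 1974.

K. Etessami, M. Kwiatkowska, M. Y. Vardi, and M. Yannakakis. Multi-objective model checking of Markov decision processes. *Logical Methods in Computer Science*, 4(4), 2008.

D. Foote and B. Chu. Polynomial time approximate solutions to Markov decision processes with many objectives. CS 270 final project, UC Berkeley, n.d.

D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

J. Hershberger and S. Suri. Adaptive sampling for geometric problems over data streams. *Computational Geometry*, 39(3), 2008.

L. Mandow, J. L. Pérez de la Cruz, and N. Pozas. Multi-objective dynamic programming with limited precision. arXiv:2009.08198, 2020.

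C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *FOCS*, 2000.

J. Pineau, G. Gordon, and S. Thrun. Point-based value iteration: An anytime algorithm for POMDPs. In *IJCAI*, 2003.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

H. Zarrabi-Zadeh. An almost space-optimal streaming algorithm for coresets in fixed dimensions. *Algorithmica*, 60, 2011.
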